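\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{\bf Definition}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\err}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Fill}{\mathsf{Fill}}
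\newcommand{\ind}{\mathbf 1}

\title{Masked Diffusion Models Provably Need Adaptive Unmasking\\ on Mixtures of Hidden Markov Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion models (MDMs) save time by unmasking many tokens in each round.
Wu and Cai showed that MDMs learn mixtures of $R$ hidden Markov trees on $L$ tokens from polynomially many samples, but their bound on the number of rounds can be as large as $L$.
We determine how far this number can be reduced under their error criterion.
Let $R=L^\rho$, and let the numbers of hidden states and symbols be polynomial in $L$ and at least $L^{1/5}$.
If the batches are chosen without looking at generated values, the optimal worst-case number of rounds is $L^{\alpha(\rho)+o(1)}$, where
\[
\alpha(\rho)=\min\Big\{\frac12+\frac{3\rho}4,\ \frac23+\frac\rho3,\ 1\Big\}.
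\]
The lower bound holds for every mask predictor and for schedules tailored to the target. It is built from secret sharing with random sharp thresholds.
In contrast, a policy that reads the generated values samples every such mixture in $\widetilde O(\sqrt L)$ rounds, with polylogarithmic dependence on $R$ and no separation condition on the components. This is optimal up to logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

A masked diffusion model (MDM) \citep{austin} fills in a masked sequence over several rounds.
Each round selects a batch of positions and draws their tokens independently, given the tokens already present.
Large batches make generation fast, but the dependence inside a batch is lost.
The resulting \emph{parallelization error} remains even when the mask predictor is exact.

\citet{wucai} gave an end-to-end analysis of transformer-based MDMs on mixtures of $R$ hidden Markov trees with $J$ states, in which each component has its own topology.
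Their sample complexity is polynomial on the whole class.
Their speedup is more limited.
They select positions uniformly at random, and the number of rounds is governed by the dual total correlation.
This quantity is small for star-shaped components, but it can be of the order of the sequence length $L$ for a single chain.

A schedule that follows the tree can do better.
For a mixture, however, one schedule has to serve $R$ incompatible trees.
A sampler could instead try to identify the component while it generates, but the components may become distinguishable only late in the process, or never.
We therefore ask:
\begin{center}
\textit{How many unmasking rounds does a mixture of hidden Markov trees require,\\ and must the choice of positions depend on the generated values?}
\end{center}

\subsection{Main contributions}

For $R=L^\rho$ and fixed accuracy, we obtain the following worst-case round counts, up to factors $L^{o(1)}$.
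Corollary~\ref{cor:phase} gives the conditions on the numbers of states and symbols.
\begin{center}
\begin{tabular}{lccc}
\toprule
Choice of positions & $R\le L^{2/5}$ & $L^{2/5}\le R\le L$ & $R\ge L$\\
\midrule
Uniformly random, as in \citet{wucai} & $L$ & $L$ & $L$\\
Best schedule that ignores values & $L^{1/2}R^{3/4}$ & $L^{2/3}R^{1/3}$ & $L$\\
Best value-adaptive policy & $L^{1/2}$ & $L^{1/2}$ & $L^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Our contributions are the lower and upper bounds in the second row and the upper bound in the third.
The first row is elementary, and the lower bound in the third is due to \citet{wenA}.
We know of no earlier round lower bound that grows polynomially with the number of topologies, and of no earlier sublinear upper bound for unmasking on this entire class.

\subsection{Related work}

\paragraph{Random unmasking orders.}
\citet{licai}, \citet{chen}, \citet{lavenant} and \citet{wainwright} analyze uniformly random orders through information profiles.
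\citet{feng} show that random-order sampling can need linearly many steps on a hidden Markov model.
Our Proposition~\ref{prop:advice} is a short consequence of the information-curve formula of \citet{chen}, with a weighting close to that of \citet{wainwright}.

\paragraph{Serial depth.}
\citet{wenA} prove lower bounds against all deterministic adaptive policies, using the error decomposition of \citet{benhamu}.
Their one-hot blocks need $\Theta(\sqrt L)$ rounds.
\citet{wenB} study the leaves of a single regular broadcast tree with a binary or Gaussian channel, and find depth exponents of at most $1/2$.
Our upper bounds allow arbitrary trees, kernels and mixtures.
\citet{kawata} study the cost of discovering a forest by probing the predictor, whereas our samplers know the model.

\paragraph{Mixtures and randomized schedules.}
\citet{lijinwei} use mixtures of incompatible partitions to separate randomized schedules from deterministic policies at a constant number of rounds.
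Like them, we pass from a mixture to its components at a cost of $\log R$.
Their separation concerns the divergence of the output law after mixing over schedules; see also \citet{tianyiwu}.
We follow \citet{wucai} and average the divergence over schedules.

\paragraph{Techniques.}
The hard instances compose the secret sharing scheme of \citet{shamir} recursively, as in \citet{benaloh}, and use probability amplification in the manner of \citet{valiant}.
The adaptive policy is a form of Thompson sampling, and we charge its failures to information gain in the spirit of \citet{russo}.

\subsection{Notation}

Logarithms are natural and $[L]=\{1,\dots,L\}$.
The vocabulary has $V$ symbols, and we assume $L\ge3$ and $J,V\ge2$.
We write $H$ for entropy, $I$ for mutual information, and
$\TC(X_S\mid Y)=\sum_{i\in S}H(X_i\mid Y)-H(X_S\mid Y)$ for conditional total correlation.
The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides powers of $\beta$, where
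\[
\beta:=\log(2LJR),\qquad D:=\lceil\log_{3/2}L\rceil .
\]

\section{Preliminaries}

\paragraph{Policies and schedules.}
In round $t$, a deterministic \emph{policy} $\sA$ selects a batch $S_t$ of masked positions as a function of the history $\cH_t$, which lists the earlier batches and their values.
The tokens in $S_t$ are drawn independently from a \emph{predictor}, which may be any function of the history, and they are never revised.
The policy has $T$ rounds if it finishes within $T$ rounds on every history.
It is an \emph{oblivious schedule}, or simply a \emph{schedule}, if its batches do not depend on the values.

\paragraph{Parallelization error.}
Draw $X\sim p$ and run the policy by revealing the coordinates of $X$. Define
\[
\err(p;\sA):=\sum_t\TC(X_{S_t}\mid\cH_t).
\]
Let $Q$ be the output law under any predictor.
By the chain rule, $\KL(p\|Q)$ is $\err(p;\sA)$ plus the expected divergences of the predicted marginals from the true ones \citep{benhamu}. Hence
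\begin{equation}\label{eq:pred}
\KL(p\|Q)\ge\err(p;\sA),\quad\text{with equality for the exact conditional marginals.}
\end{equation}
For a schedule $S$, let $P(i)$ be the union of the batches before that of $i$. Then
\begin{equation}\label{eq:ent}
\err(p;S)=\sum_{i=1}^LH(X_i\mid X_{P(i)})-H(X).
\end{equation}
In particular, splitting a batch never increases the error.

A random policy is a deterministic policy selected by an independent seed, and its error is averaged over the seed.
For uniformly random batches of prescribed sizes, this is the quantity $\varepsilon_{\mathsf{parall}}$ of \citet{wucai}.

\section{Problem setup: round complexity of tree mixtures}

\begin{definition}[Mixtures of hidden Markov trees; \citealp{wucai}]
Let $\cT$ be a tree on $[L]$ with root $o$ and parent map $\mathrm{pa}$.
A \emph{hidden Markov tree} (HMT) on $\cT$ is a law of hidden states $Z\in[J]^L$ and tokens $X$ of the form
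\[
q(z,x)=q(z_o)\prod_{i\ne o}q(z_i\mid z_{\mathrm{pa}(i)})\prod_{i=1}^Lq(x_i\mid z_i),
\]
where the kernels may depend on $i$.
The class $\cM_{J,R}$ consists of the token laws $\sum_{r=1}^R\pi_rq_r$, where each $q_r$ is an HMT on its own tree $\cT_r$.
We denote the component label by $\sC\sim\pi$.
\end{definition}

Conditioning an HMT on the values of some tokens and hidden states gives an HMT on the same tree, because the hidden states still form a Markov random field on it.
Replacing some tokens by constants also gives an HMT.

\begin{definition}[Round complexity]
Let $T_{\rm obl}(\varepsilon)$ be the least $T$ such that every $p\in\cM_{J,R}$ admits a $T$-round schedule with error at most $\varepsilon$.
Define $T_{\rm ad}(\varepsilon)$ in the same way for policies.
The schedule or policy may depend on $p$.
\end{definition}

Uniformly random positions give only a constant-factor speedup on this class.
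Let $X$ consist of $L/2$ independent pairs of equal fair bits.
With $T$ random batches of any sizes, a pair shares a batch with probability at least $(L/T-1)/(L-1)$, and then it costs $\log2$.
Error $\varepsilon$ therefore forces $T\ge L/(1+3\varepsilon)$.

\section{Main results: optimal numbers of unmasking rounds}

\subsection{Oblivious schedules}

The worst-case error of the best schedule with about $T\ge R$ rounds is described by
\[
\Phi(L,R,T):=\frac{LR}{T^2}\min\big\{\sqrt R,\sqrt{T/R}\big\}
=\min\Big\{\frac{LR^{3/2}}{T^2},\ \frac{LR^{1/2}}{T^{3/2}}\Big\}.
\]
We begin with the lower bound, which is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for schedules]\label{thm:lower}
For every $\eta\in(0,1/2)$ there are constants $L_0,J_0$ with the following property.
Let $L\ge L_0$ and $J,V\ge J_0$, and let $R,T$ be integers with $L^\eta\le R\le T\le L^{1-\eta}$.
Then there is $p^\star\in\cM_{J,R}$ such that every $T$-round schedule $S$, deterministic or random, satisfies
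\[
\err(p^\star;S)\ge\frac{L^{1-\eta}R}{T^2}\min\big\{J,\ V,\ \sqrt R,\ \sqrt{T/R}\big\}-\log R .
\]
\end{theorem}

The next theorem matches this bound when $J$ and $V$ do not attain the minimum.

\begin{theorem}[Upper bound for schedules]\label{thm:upper}
Let $R\le T\le L$ and $k\ge1$ be integers.
Every $p^\star\in\cM_{J,R}$ admits a random schedule $S$ with $O(kT\log^{5/2}L)$ rounds and
\[
\err(p^\star;S)\lesssim\frac1k\Big(\Phi(L,R,T)\log L\log J+\log R\Big).
\]
The law of $S$ depends on $p^\star$ only through the trees $\cT_1,\dots,\cT_R$.
\end{theorem}

\subsection{Adaptive policies}

Reading the generated values removes the polynomial dependence on $R$.

\begin{theorem}[Upper bound for policies]\label{thm:adaptive}
For every $\varepsilon\in(0,1]$ and $p^\star\in\cM_{J,R}$, there is a policy with error at most $\varepsilon$ and
\[
O\big(\varepsilon^{-1}\sqrt L\,\log^{13}(2LJR)\big)
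\]
rounds.
\end{theorem}

\begin{corollary}[Optimal exponents]\label{cor:phase}
Fix $\varepsilon>0$, $\rho\ge0$ and $a>1/5$.
Let $R=\lceil L^\rho\rceil$, $L^{1/5}\le J\le L^a$ and $V\ge L^{1/5}$. As $L\to\infty$,
\[
T_{\rm obl}(\varepsilon)=L^{\alpha(\rho)+o(1)},\qquad
T_{\rm ad}(\varepsilon)=L^{1/2+o(1)},\qquad
\alpha(\rho):=\min\Big\{\frac12+\frac{3\rho}4,\ \frac23+\frac\rho3,\ 1\Big\}.
\]
\end{corollary}

These results have three consequences.
\begin{itemize}
\item \textbf{Better training cannot remove the barrier.}
By \eqref{eq:pred}, Theorem~\ref{thm:lower} holds for every predictor.
It therefore limits any improvement of Theorem~2 of \citet{wucai} through more data, another architecture, or another oblivious schedule.

\item \textbf{The adaptivity gap is polynomial even for bounded $J$ and $V$.}
Apply Theorem~\ref{thm:lower} with $R=T=\lfloor L^{1-2\eta}\rfloor$ and $\eta<1/3$.
It gives a mixture with constantly many states and symbols on which every schedule needs more than $L^{1-2\eta}$ rounds.
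An adaptive policy needs only $\widetilde O(\sqrt L)$.

\item \textbf{Little adaptivity is needed.}
The random policy behind Theorem~\ref{thm:adaptive} draws a new schedule only $O(\beta^3)$ times.
It uses the generated values only through the posterior weights of the components, which belief propagation computes in polynomial time.
\end{itemize}

\section{Analysis}

We first explain informally where $\Phi$ comes from.
Each hard component consists of about $L/g$ gadgets of about $g$ tokens.
The two sides of a gadget hold the same secret.
Each side discloses it at a sharp threshold formed by $h\le g$ tokens, within a window of about $T/\sqrt h$ rounds.
Both sides then disclose it in the same round with probability about $\sqrt h/T$, so the total error is about $L\sqrt h/(gT)$.

A schedule has two defenses.
It can separate the tokens of every gadget if $Rg\lesssim T$.
It can also move the two windows apart if $h\gtrsim R$, since groups of tokens from $R$ partitions can be shifted simultaneously by a fraction $R^{-1/2}$ of the rounds.
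Taking $g\approx T/R$ and $h\approx\min\{g,R\}$ defeats both and gives $\Phi$.
We make the location of the threshold random, so that a schedule cannot concentrate on the few tokens near it.

The upper bounds rest on three propositions.
The first lets the predictor use a small amount of advice about the sample, provided that the policy does not use it.

\begin{proposition}[Removing advice]\label{prop:advice}
Let $\sA$ be a deterministic $T$-round policy and $k\ge1$ an integer.
Its batches can be split at random, by a rule that depends only on $k$ and their sizes, to give a policy $\sA'$ with $O(kT\log L)$ rounds and the following property.
Let $Y$ be any finite random variable jointly distributed with $X\sim p$.
For each $y$, let $Q_y$ be the output law of $\sA$ under some predictor. Then
\[
\err(p;\sA')\le\frac1k\Big(2H(Y)+\bE\log\frac{p(X)}{Q_Y(X)}\Big).
\]
\end{proposition}

The second implements both defenses at once.

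\begin{proposition}[Gaussian schedules]\label{prop:gauss}
For trees $\cT_1,\dots,\cT_R$ and $b\in[L]$, there is a random schedule $S$ with $O(Rb\log^{3/2}L)$ rounds such that every HMT $q$ on any of these trees satisfies
\[
\err(q;S)\le 3D\log J\cdot\frac{L\min\{\sqrt R,\sqrt b\}}{Rb^2}.
\]
\end{proposition}

For the third, we guess a component from the posterior, follow its Gaussian schedule, and abandon the guess when its posterior weight drops.
The main difficulty is the last step before a guess is abandoned, since this step may suit the true component poorly.
We show that polylogarithmically many hidden states, given as advice, make the tokens of this step nearly independent.

\begin{proposition}[Posterior sampling with advice]\label{prop:adaptive}
Every $p\in\cM_{J,R}$ admits a random policy with $O(\sqrt L\beta^{9/2})$ rounds and, for each value of its seed $\omega$, advice $Y$ and predictors as in Proposition~\ref{prop:advice}, such that
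\[
2H(Y\mid\omega)+\bE\log\frac{p(X)}{Q_Y(X)}\lesssim\beta^7 .
\]
\end{proposition}

Propositions~\ref{prop:advice} and~\ref{prop:gauss} are proved in Appendix~\ref{app:tools}, and Proposition~\ref{prop:adaptive} in Appendix~\ref{app:adaptive}.

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:adaptive}}

For Theorem~\ref{thm:upper}, use Proposition~\ref{prop:gauss} with $b=\lceil T/R\rceil$.
Each component then has error at most $3D\log J\cdot\Phi(L,R,T)$.
Apply Proposition~\ref{prop:advice} to each realization of the schedule, with $Y=\sC$ and the exact marginals of $q_{\sC}$ as the predictor.
The theorem follows from $H(\sC)\le\log R$ and
\[
\bE\log\frac{p^\star(X)}{Q_{\sC}(X)}=\sum_r\pi_r\err(q_r;S)-I(X;\sC).
\]

For Theorem~\ref{thm:adaptive}, apply Proposition~\ref{prop:advice} to each realization of the policy in Proposition~\ref{prop:adaptive}.
Take $k$ to be a sufficiently large constant multiple of $\beta^7/\varepsilon$, and average over the seed. \qed

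\subsection{Proof of Corollary~\ref{cor:phase}}

\paragraph{Policies.}
The upper bound is Theorem~\ref{thm:adaptive}.
The lower bound comes from the one-hot example of \citet[Theorem~16]{wenA}, and we include a short argument for completeness.
Take $\lfloor L/b\rfloor$ independent blocks of length $b=4T$, each containing a single $1$ at a uniform position, and set all other tokens to $0$.
This is an HMT with three states.

Suppose that a block has $n$ masked positions and its $1$ has not been found.
Put $\psi(u)=(1-u)\log(1-u)=-u+\sum_{j\ge2}u^j/(j(j-1))$.
Unmasking $s$ of these positions costs
\[
\psi(s/n)-s\psi(1/n)\ge\frac{s(s-1)}{2n^2}\ge\frac{s-1}{b^2}.
\]
Given the other blocks, a deterministic policy searches this block in a fixed order.
On average it therefore unmasks at least $b/2$ positions before the search ends.
The total error is at least $\lfloor L/b\rfloor(b/2-T)/b^2=\lfloor L/(4T)\rfloor/(16T)$.
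Hence $T_{\rm ad}(\varepsilon)\ge L^{1/2-o(1)}$.

\paragraph{Schedules.}
For $\rho<1$, the upper bound follows from Theorem~\ref{thm:upper} with $T=\lceil L^{\alpha(\rho)}\rceil$, for which $\Phi\lesssim1$, and with $k$ polylogarithmic.
For $\rho\ge1$, unmask one token per round.

For the lower bound, let $0<\rho<1$ and $0<\delta<\alpha(\rho)-\rho$, and put $T=\lfloor L^{\alpha(\rho)-\delta}\rfloor$.
Then $\Phi\ge L^{3\delta/2}$ and $\min\{\sqrt R,\sqrt{T/R}\}\le2L^{1/5}$.
Theorem~\ref{thm:lower} with $\eta=\min\{\delta,\rho\}$ gives error at least $L^{\delta/2}/2-\log R$, which tends to infinity.
Now let $\delta\downarrow0$.
The case $\rho\ge1$ follows by monotonicity in $R$, and the case $\rho=0$ from $T_{\rm obl}\ge T_{\rm ad}$. \qed

\section{Discussion}

The number of topologies in a mixture has a polynomial effect on oblivious schedules and at most a polylogarithmic effect on adaptive policies.

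Three questions remain.
First, for bounded $J$ and $V$, our lower bound on $T_{\rm obl}$ is about $\min\{\sqrt{LR},L\}$, and we do not know whether it is tight.
Second, our lower bounds concern the divergence averaged over schedules.
They do not apply to the divergence after mixing, or to samplers that revise tokens.
Third, the upper bounds use the trees and, in the adaptive case, the posterior weights.
They apply to any fitted model in $\cM_{J,R}$, but we do not know how to extract this information from a trained transformer.
We have not optimized the logarithmic factors or the dependence on $\varepsilon$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to treat deterministic schedules.
By splitting batches, we may assume that a schedule has at most $2T$ batches, each of size at most $2L/T$.
There are at most $(2T)^L$ such schedules.
We place gadgets at random and show that each fixed schedule has large error with probability $1-e^{-\omega(L\log L)}$.
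Throughout, $L$ is sufficiently large in terms of $\eta$.

\subsection{Parameters}

Let $n$ be a large multiple of $4$.
Choose $\gamma$ so that
\[
\varphi(u):=\bP\{\Bin(n,\gamma u)\ge n/4\}\quad\text{satisfies}\quad\varphi(1/2)=1/2 .
\]
Chebyshev's inequality gives $\gamma=1/2+O(n^{-1/2})$.
Also, $\varphi'(u)=\gamma n\,\bP\{\Bin(n-1,\gamma u)=n/4-1\}$.
By Stirling's formula, there are universal constants $0<c_0\le1\le C_0$ such that, for all large $n$,
\begin{gather}
\sup_N\bP\{\Bin(N,\gamma)=n/4-1\}\le C_0/\sqrt n,\label{eq:anti}\\
c_0\sqrt n\le\varphi'(u)\le C_0\sqrt n\quad\text{for }\tfrac12\le u\le\tfrac12+n^{-1/2}.\label{eq:slope}
\end{gather}
Put $\delta=\eta/10$, and fix $n$ so large that also $C_0/c_0\le n^\delta$.
With $m_\star:=\min\{J,V,\sqrt R,\sqrt{T/R}\}$, define
\begin{gather*}
d:=\max\big\{1,\lfloor\log_n(m_\star^2L^{-5\delta})\rfloor\big\},\qquad h:=n^d,\qquad
M:=\Big\lceil\frac{L^{3\delta}T}{Rh}\Big\rceil,\qquad g:=Mh,\\
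\mu:=(C_0/\sqrt n)^d,\qquad\kappa:=(C_0/c_0)^d,\qquad K:=\lceil h\mu\rceil .
\end{gather*}
Then $m_\star^2L^{-5\delta}/n\le h\le\max\{n,m_\star^2L^{-5\delta}\}$, $\kappa\le L^\delta$, and $\sqrt h\le h\mu\le\kappa\sqrt h$.
Using $L^{10\delta}\le R\le T\le L^{1-10\delta}$, we obtain
\begin{equation}\label{eq:param}
L^{3\delta}\frac TR\le g\le2L^{3\delta}\frac TR,\qquad hg\kappa=o(T),\qquad K=o(T),\qquad T\kappa=o(L).
\end{equation}

Since $h\mu=(C_0\sqrt n)^d$, the upper bound in \eqref{eq:slope} keeps the first $d-1$ iterates of any $u\in[1/2,1/2+1/(h\mu)]$ inside $[1/2,1/2+n^{-1/2}]$.
The lower bound and the chain rule then give
\begin{equation}\label{eq:iter}
(\varphi^{\circ d})'(u)\ge(c_0\sqrt n)^d=h\mu/\kappa\quad\text{for }\tfrac12\le u\le\tfrac12+\tfrac1{h\mu}.
\end{equation}
Finally, divide $(1/2,3/4]$ into $K$ \emph{windows} $(a_j,a_j+1/(4K)]$, and put $\lambda_j:=1/(2a_j)\in[2/3,1]$.

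\subsection{The hard mixture}

\paragraph{Units.}
Let $\bF$ be a prime field with $n<|\bF|\le2n$.
A \emph{unit} is a complete $n$-ary tree of depth $d$, so it has $h$ leaves.
To share a secret $s\in\bF$, give the root the value $s$.
Each internal vertex draws a uniform polynomial $f$ of degree less than $n/4$ whose constant term is its value, and gives $f(j)$ to its $j$-th child.

A set of leaves \emph{recovers} each of its members, and it recovers an internal vertex if it recovers at least $n/4$ of its children.
It is \emph{authorized} if it recovers the root.
The values on an authorized set determine $s$, and the law of the values on any other set does not depend on $s$ \citep{shamir,benaloh}.

To run a unit at \emph{level} $\lambda$, open each edge with probability $\gamma$ and retain each leaf with probability $\lambda$, all independently.
A leaf is \emph{live} if it is retained and its path to the root is open.
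A live leaf emits the pair $(\lambda,\text{its value})$, and every other leaf emits $(\lambda,\bot)$.

\paragraph{Gadgets.}
A \emph{gadget} has a left side and a right side, each consisting of $M$ units.
It draws $s$ uniformly from $\bF$ and $\lambda$ uniformly from $\{\lambda_1,\dots,\lambda_K\}$.
Each side independently selects a uniform unit and runs it with secret $s$ at level $\lambda$.
The leaves of the other units emit $(\lambda,\bot)$.

\paragraph{Components.}
Each $q_r$ consists of $m:=\lfloor L/(8g)\rfloor$ independent gadgets.
Their $2gm\le L/4$ leaves are placed in $[L]$ by a uniformly random injection, independently for each $r$.
All other positions emit a fixed symbol.
The placements are drawn once, and they define $p^\star:=R^{-1}\sum_rq_r$.

We check that $q_r$ is an HMT.
A gadget has a top vertex with state $(\lambda,s)$.
The unit roots of each side form a path hanging from it.
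The state of the $a$-th root records $(\lambda,s)$, whether the selected unit is earlier, here or later, and a polynomial or $\bot$.
If no earlier unit was selected, this one is selected with probability $1/(M-a+1)$.
Lower internal vertices record $\lambda$ and a polynomial or $\bot$, and leaves record their tokens.

A gadget has at most $4g+1$ vertices, so all non-leaf vertices fit into unused positions.
Edges whose kernels ignore the parent join everything into one tree.
The numbers of states and symbols are at most $K$ times a function of $n$.
If $d=1$, this is a constant $J_0$ depending only on $\eta$.
Otherwise $K\le2\kappa\sqrt h=o(m_\star)$.
In both cases $p^\star\in\cM_{J,R}$.

\subsection{Collisions}

Fix a schedule $S$.
A side is authorized once its unmasked live leaves form an authorized set.
A gadget \emph{collides} if its two sides first become authorized in the same round.

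\begin{lemma}\label{lem:collision}
For every placement, $\err(q_r;S)$ is at least the sum of the collision probabilities of the gadgets of $q_r$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:collision}.}
The error adds over independent gadgets.
Fix a gadget and a round in which both sides have tokens.
Let $X',X''$ be these tokens, and let $X^-$ be the earlier tokens of the gadget.
The round costs at least $I(X';X''\mid X^-)$.

Given $X^-$, the level $\lambda$ and the indicator that the left side first becomes authorized now are functions of $X'$.
The corresponding indicator for the right side is a function of $X''$.
Conditioning on these three variables therefore cannot increase the mutual information.
When both indicators equal one, $s$ is still uniform, because the earlier live leaves of each side are unauthorized.
Moreover, each of $X'$ and $X''$ then determines $s$.
On this event the conditional mutual information is at least $\log|\bF|\ge1$. Summing over rounds proves the lemma. \qed

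\medskip
Order the positions by batch, breaking ties by index.
For a placed unit run at level $\lambda$, let $\nu^\lambda(x)$ be the probability that $x$ is \emph{critical}, meaning that $x$ is the first position at which the live leaves up to $x$ are authorized. We have
\begin{equation}\label{eq:numax}
\nu^\lambda(x)\le\mu .
\end{equation}
To see this, note that each of the $d$ ancestors of a critical leaf has exactly $n/4-1$ other children that are joined to it by an open edge and are recovered, through open edges, by earlier retained leaves.
These $d$ events depend on disjoint sets of coins.
By \eqref{eq:anti}, each has probability at most $C_0/\sqrt n$, even given the coins below those children.

We now expose the placement one unit at a time, gadget by gadget, with the left units of a gadget before its right units.
The \emph{pool} of a gadget is the set of positions not used by leaves of earlier gadgets of its component.
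Its size $P$ lies in $[3L/4,L]$.
The pool position of rank $i$ is \emph{in window $j$} if $((i-1)/P,i/P]$ is contained in that window.
A unit \emph{marks} a position $x$ in window $j$ if $\nu^{\lambda_j}(x)\ge\mu/(8\kappa)$.

\begin{lemma}\label{lem:mark}
Given the placements so far, the next unit marks any given unoccupied position in a window with probability at least $h/(4\kappa L)$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:mark}.}
Let $x$ be unoccupied and in window $j$.
Give the leaves independent uniform times $u_1,\dots,u_h\in(0,1]$, and send leaf $i$ to the pool position of rank $\lceil Pu_i\rceil$.
Say that a \emph{conflict} occurs unless these positions are distinct and unoccupied.
Conditioned on no conflict, this is the actual law of the placement.

Run the unit at level $\lambda_j$, and let $u^*$ be the first time at which the live leaves are authorized.
Then $\bP\{u^*\le u\}=\varphi^{\circ d}(\lambda_ju)$.
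By \eqref{eq:iter}, $u^*$ lies in the interval of $x$ with probability at least $2h\mu/(3\kappa L)$.

On this event, condition on the coins, on $u^*$, on the leaf with time $u^*$, and on the set of leaves with smaller times.
The other times are then independent and uniform on $(0,u^*)$ or $(u^*,1)$, so their densities are at most $4$.
At most $2g$ pool positions are occupied.
By \eqref{eq:param}, a conflict has conditional probability at most $4h(2g+h)/P\le1/4$.
Consequently $\bE\,\nu^{\lambda_j}(x)\ge h\mu/(2\kappa L)$ under the actual placement.

The unit uses $x$ with probability at most $2h/L$. Together with \eqref{eq:numax}, this gives
\[
\frac{h\mu}{2\kappa L}\le\mu\,\bP\{x\text{ is marked}\}+\frac{\mu}{8\kappa}\cdot\frac{2h}L,
\]
which proves the lemma. \qed

\subsection{No schedule avoids the collisions}

We use the following inequality.
If $\zeta_1,\zeta_2,\dots\in[0,1]$ is a finite adapted sequence with conditional means $\bar\zeta_i$, then
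\begin{equation}\label{eq:tail}
\bP\Big\{\sum\bar\zeta_i\ge y,\ \sum\zeta_i\le y/4\Big\}\le e^{-y/4}.
\end{equation}
It holds because $\exp\sum_{i\le t}(\bar\zeta_i/2-\zeta_i)$ is a supermartingale.

A \emph{cell} of a gadget is the set of pool positions in a given batch and a given window.
Batches and windows are intervals in our order, so there are at most $2T+K\le3T$ nonempty cells.
They cover at least $P/4-2K\ge L/8$ positions.
Call a cell \emph{large} if it has at least $L/(48T)$ positions.
The large cells cover at least $L/16$ positions.
A large cell is \emph{hit} once a left unit of the gadget marks one of its positions.
Let $N:=Rm\ge RL/(16g)$ be the total number of gadgets.

\paragraph{Step 1: left units hit many cells.}
At most $g$ cells of a gadget are ever hit.
Before a left unit is placed, the large cells not yet hit therefore contain at least $L/16-2gL/T-g\ge L/32$ unoccupied positions.
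By Lemma~\ref{lem:mark}, the unit marks at least $h/(128\kappa)$ of them in expectation.
The expected number of pairs of its leaves that share a batch is at most $2h^2/T\le h/(256\kappa)$.
The number of newly hit cells, divided by $h$, thus lies in $[0,1]$ and has conditional mean at least $1/(256\kappa)$.
By \eqref{eq:tail}, the total number of hit cells over all gadgets is at least
\begin{equation}\label{eq:hit}
Ng/(1024\kappa),
\end{equation}
except with probability $\exp(-NM/(1024\kappa))$.

\paragraph{Step 2: right units mark positions in hit cells.}
Consider a gadget with $w$ hit cells.
Before a right unit is placed, let $\Omega$ be the set of unoccupied positions in these cells. Then
\[
wL/(48T)-2g\le|\Omega|\le2gL/T .
\]
Say that the unit \emph{succeeds} if it marks a position of $\Omega$.
By Lemma~\ref{lem:mark}, Bonferroni's inequality and $hg\kappa=o(T)$, it succeeds with conditional probability at least
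\[
\frac{h|\Omega|}{4\kappa L}-\frac{h^2}2\Big(\frac{2|\Omega|}L\Big)^2\ge\frac{h|\Omega|}{8\kappa L}.
\]
When \eqref{eq:hit} holds, these probabilities sum to at least
\[
\frac g{8\kappa L}\Big(\frac{Ng}{1024\kappa}\cdot\frac L{48T}-2Ng\Big)\ge\frac{4cNg^2}{\kappa^2T}
\]
for a universal $c>0$, since $T\kappa=o(L)$.
By \eqref{eq:tail}, there are then at least $cNg^2/(\kappa^2T)$ successes, except with probability $\exp(-cNg^2/(\kappa^2T))$.

\paragraph{Step 3: union bound.}
By \eqref{eq:param},
\[
\frac{NM}\kappa\gtrsim\frac{RL}{h\kappa}\ge\frac{RLg}T\ge L^{1+3\delta},\qquad
\frac{Ng^2}{\kappa^2T}\gtrsim\frac{RLg}{\kappa^2T}\ge L^{1+\delta}.
\]
Both quantities are much larger than $L\log(2T)$.
Hence some placement has at least $cNg^2/(\kappa^2T)$ successes for every schedule. Fix such a placement.

Each success gives a left position $x$ and a right position $x'$ that are both marked and lie in the same batch and the same window $j$.
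With probability at least $K^{-1}M^{-2}(\mu/8\kappa)^2$, the gadget draws $\lambda_j$, selects the two units concerned, and has $x$ and $x'$ critical.
It then collides.
Within a gadget, different successes give disjoint events.
Lemma~\ref{lem:collision}, together with $g=Mh$ and $K\le2h\mu$, yields
\[
\frac1R\sum_r\err(q_r;S)\gtrsim\frac Lg\cdot\frac{g^2}{\kappa^2T}\cdot\frac{\mu^2}{\kappa^2KM^2}
\gtrsim\frac{L\sqrt h}{\kappa^4gT}
\gtrsim\frac{L^{1-9.5\delta}\,m_\star R}{\sqrt n\,T^2}.
\]
For large $L$, the left side is therefore at least $L^{1-\eta}m_\star R/T^2$.
Finally, conditioning on $\sC$ lowers every term of the sum in \eqref{eq:ent}, and it lowers $H(X)$ by at most $\log R$.
Thus $\err(p^\star;S)\ge R^{-1}\sum_r\err(q_r;S)-\log R$, which proves Theorem~\ref{thm:lower}. \qed

\section{Tools for the upper bounds}\label{app:tools}

\subsection{Proof of Proposition~\ref{prop:advice}}

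First consider a single batch $X=(X_1,\dots,X_m)$.
Order it uniformly at random.
When $N$ of its tokens have been unmasked, unmask the next
\[
s=1+\big\lfloor\min\{N,m-N\}/(4k)\big\rfloor .
\]
While $N\le m/2$, each round multiplies $N$ by at least $1+1/(4k)$.
Afterwards, each round multiplies $m-N$ by at most $1-1/(4k)$.
So $O(k\log L)$ rounds suffice.

Let $h_j$ be the average of $H(X_i\mid X_W)$ over $|W|=j$ and $i\notin W$. It is nonincreasing in $j$.
As in \citet{chen}, the expected cost of the round above is
\[
\sum_{j=N}^{N+s-1}(h_N-h_j)=\sum_{j=N+1}^{N+s-1}(N+s-j)(h_{j-1}-h_j).
\]
In the last sum, $j(m-j)/m\ge\frac38\min\{N,m-N\}\ge k(s-1)$.
The total error is therefore at most
\begin{equation}\label{eq:parts}
\frac1k\sum_{j=1}^{m-1}\frac{j(m-j)}m(h_{j-1}-h_j)=\frac1k\sum_{j=0}^{m-1}\frac{m-2j-1}m\,h_j .
\end{equation}
The coefficients $(m-2j-1)/m$ lie in $[-1,1]$ and sum to zero. Now average the identity
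\[
H(X_i\mid X_W)=H(X_i\mid Y)+I(X_i;Y\mid X_W)-I(X_i;X_W\mid Y).
\]
The average of the first term does not depend on $j$.
The averages of the two mutual informations are nonnegative, and their sums over $j$ are $I(X;Y)$ and $\TC(X\mid Y)$.
Hence \eqref{eq:parts} is at most $(I(X;Y)+\TC(X\mid Y))/k$.

Apply this to every batch of $\sA$, conditionally on its history.
The mutual informations sum to $I(X;Y)$, where $X$ is now the whole sequence.
By \eqref{eq:pred}, the total correlations sum to
\[
\bE\,\err\big(p(\cdot\mid Y);\sA\big)\le\bE\,\KL\big(p(\cdot\mid Y)\,\|\,Q_Y\big)=I(X;Y)+\bE\log\frac{p(X)}{Q_Y(X)}.
\]
Since $I(X;Y)\le H(Y)$, the proposition follows. \qed

\subsection{A hierarchy of separators}\label{app:hier}

We use the standard centroid decomposition.
Given a tree $\cT$, attach each token as a pendant vertex to its hidden vertex.
For a set $v$ of at least two tokens, the subtree spanning $v$ contains a hidden vertex $z(v)$ whose removal leaves at most $|v|/2$ tokens of $v$ in each connected component.
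Grouping these components splits $v$ into sets $v_1,v_2$ of size at most $2|v|/3$.

Start from $[L]$ and recurse down to singletons.
We call the resulting sets \emph{groups}.
The groups that are not singletons occupy at most $D$ depths.
Write $Z_{\anc(v)}$ for the states of the separators $z(w)$ of the proper ancestors $w$ of $v$.

The vertex $z(v)$ separates the subtrees spanning $v_1$ and $v_2$, and all later separators lie in these subtrees.
The Markov property therefore gives the following facts for every HMT $q$ on $\cT$.
\begin{itemize}
\item[(H1)] Given $Z_{z(v)}$ and any further hidden states, the tokens and separator states within $v_1$ are independent of those within $v_2$.
\item[(H2)] Let $\cN$ be a family of non-singleton groups that is closed under taking ancestors, and let $Z_{\cN}$ be the states of their separators.
Let $\partial\cN$ be the set of the $|\cN|+1$ maximal groups outside $\cN$.
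Given $Z_{\cN}$, the vectors $X_v$ for $v\in\partial\cN$ are independent, with laws $q(X_v\mid Z_{\anc(v)})$.
\end{itemize}
Here (H2) follows from (H1) by induction.
Taking $\cN$ to be the proper ancestors of a group $v$ gives
\begin{equation}\label{eq:cut}
I(X_v;X_{[L]\setminus v})\le D\log J .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\paragraph{Construction.}
The \emph{blocks} of $\cT_r$ are its maximal groups of size at most $b$.
They partition $[L]$, and there are at most $3L/b$ of them.
Let $B_r(i)$ be the block containing $i$.
With independent standard Gaussian variables $G_i$ and $\xi_{r,B}$, set
\[
U_i:=G_i+\frac1{\sqrt R}\sum_{r=1}^R\xi_{r,B_r(i)},\qquad\Delta:=\frac1{2Rb}.
\]
The \emph{bins} are the sets $\{i:t\Delta\le U_i<(t+1)\Delta\}$ for $t\in\mathbb Z$.
Call two positions \emph{adjacent} if they share a block of some tree.
The \emph{height} of $i$ is the length of the longest path of adjacent positions that stays in the bin of $i$, has increasing $U$-values, and ends at $i$.
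Unmask the bins in increasing order.
Within a bin, use one round for each height, in increasing order.

\paragraph{Number of rounds.}
Put $\ell=\lceil4\log_2L\rceil$.
Let $\cG$ be the event that $\max_i|U_i|\le4\sqrt{\log L}$ and all heights are less than $\ell$.
There are at most $L(Rb)^\ell$ paths with $\ell$ edges.
Given $\xi$, the $U_i$ are independent with densities at most one, so each path lies in a single bin with probability at most $\Delta^\ell$.
Since $U_i\sim N(0,2)$, we get $\bP(\cG^c)\le2L^{-3}+L2^{-\ell}\le1/2$.

On $\cG$ there are $O(Rb\log^{3/2}L)$ rounds.
Our schedule is drawn conditionally on $\cG$.
This at most doubles the expectation of any nonnegative quantity, so we now work with the unconditioned law.

\paragraph{Error.}
Let $q$ be an HMT on $\cT_r$. For a block $B$ of this tree, define
\[
F_B(U):=\sum_{i\in B}H\big(X_i\,\big|\,(X_j:U_j<U_i)\big),
\]
where the entropies are computed for fixed $U$.
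By the chain rule,
\[
\sum_BF_B(U)=H(X),\qquad H(X_B\mid X_{[L]\setminus B})\le F_B(U)\le H(X_B).
\]
Position $i\in B$ is unmasked after every $j\in B$ with $U_j<U_i$, and after every $j$ with $U_j<U_i-\Delta$.
Hence \eqref{eq:ent} bounds the error of the realized schedule by
\[
\sum_B\big[F_B(U-\Delta\ind_B)-F_B(U)\big].
\]
We can obtain $U-\Delta\ind_B$ by shifting $\xi_{r,B}$ by $-\Delta\sqrt R$, or by shifting each $G_i$ with $i\in B$ by $-\Delta$.
Its law is therefore within total variation distance $\Delta\min\{\sqrt R,\sqrt b\}$ of the law of $U$.
By \eqref{eq:cut}, the range of $F_B$ has length at most $D\log J$.
The expected error is thus at most $(3L/b)\,\Delta\min\{\sqrt R,\sqrt b\}\,D\log J$.
Doubling this bound proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

\subsection{A few hidden states decouple a bin}

The next lemma does not require the bins to be adapted to the tree.
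This allows us to apply it to the true component after a wrong guess.

\begin{lemma}\label{lem:heavy}
Let $(Z,X)\sim q$ be an HMT, with groups as in Appendix~\ref{app:hier}.
Let $U_1,\dots,U_L$ be independent Gaussian variables with unit variance and arbitrary means, independent of $(Z,X)$.
Fix $u\in\mathbb R$ and $0<\Delta\le1/(2\sqrt L)$, and put $W=\{i:U_i<u\}$ and $S=\{i:u\le U_i<u+\Delta\}$.
Call a group $v$ \emph{heavy} if
\[
\ell_v:=\log\frac{q(X_{S\cap v}\mid X_{W\cap v},Z_{\anc(v)})}{\prod_{i\in S\cap v}q(X_i\mid X_{W\cap v},Z_{\anc(v)})}>1 .
\]
Then the number $N_j$ of heavy groups at any depth $j$ satisfies $\bE e^{N_j}\le J^{5D}$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:heavy}.}
\emph{Step 1: a second-order estimate.}
For a set function $f$, write
\[
\Rem(f):=f(W\cup S)-f(W)-\sum_{i\in S}\big[f(W\cup\{i\})-f(W)\big].
\]
We claim that if $f$ depends only on the intersection of its argument with a set $w$, then
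\begin{equation}\label{eq:rem}
|\bE\,\Rem(f)|\le\|f\|_\infty|w|/L .
\end{equation}
Let $\theta_i=\bP\{i\in W\}$ and $\theta_i'=\bP\{i\in W\cup S\}$, and define
\[
\chi_i:=\frac{(\theta_i'-\theta_i)(\ind\{i\in W\}-\theta_i)}{\theta_i(1-\theta_i)}.
\]
The $\chi_i$ are independent and centered, and $1+\chi_i$ is the likelihood ratio of the two Bernoulli laws.
Moreover, $\bE[f(W)\chi_i]=\bE[\ind\{i\in S\}(f(W\cup\{i\})-f(W))]$. Hence
\[
\bE\,\Rem(f)=\bE\Big[f(W)\Big(\prod_{i\in w}(1+\chi_i)-1-\sum_{i\in w}\chi_i\Big)\Big].
\]
Data processing for the chi-squared divergence gives $\bE\chi_i^2\le e^{\Delta^2}-1\le1/L$.
Put $x=\sum_{i\in w}\bE\chi_i^2\le|w|/L\le1$.
By orthogonality, the factor multiplying $f(W)$ has second moment at most $e^x-1-x\le x^2$.
The Cauchy--Schwarz inequality proves \eqref{eq:rem}.

\emph{Step 2: the probability of being heavy.}
Fix $v$ and condition on a value of $Z_{\anc(v)}$. For $A\subseteq v$,
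\[
H(X_A)=\sum_{i\in A}H(X_i)-\sum_wf_w(A),\qquad f_w(A):=I(X_{A\cap w_1};X_{A\cap w_2}),
\]
where $w$ ranges over the non-singleton groups contained in $v$.
By (H1), $0\le f_w\le\log J$.
For fixed $W$ and $S$, the mean of $\ell_v$ is $\TC(X_{S\cap v}\mid X_{W\cap v})=\sum_w\Rem(f_w)$.
Since $\sum_w|w|\le D|v|$, \eqref{eq:rem} gives $\bE\ell_v\le D|v|\log J/L$.

The function $e^{-\ell}-1+\ell$ is nonnegative, and it is at least $1/e$ for $\ell\ge1$.
Since $\bE e^{-\ell_v}\le1$, we conclude that
\begin{equation}\label{eq:heavy}
\bP\{v\text{ is heavy}\mid Z_{\anc(v)}\}\le eD|v|\log J/L .
\end{equation}

\emph{Step 3: the exponential moment.}
For a group $v$ of depth at most $j$, let $N_j(v)$ count the heavy groups of depth $j$ inside $v$. We claim that
\[
\bE\big[e^{N_j(v)}\,\big|\,Z_{\anc(v)}\big]\le\exp(5D|v|\log J/L).
\]
This is trivial for singletons, which are never heavy.
At depth $j$ it follows from \eqref{eq:heavy} and $e(e-1)<5$.
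At smaller depths, (H1) and the independence of the $U_i$ make $N_j(v_1)$ and $N_j(v_2)$ independent given $Z_{\anc(v)}$ and $Z_{z(v)}$.
The claim follows by induction, and taking $v=[L]$ proves the lemma. \qed

\subsection{The policy}

For an interval $\mathcal I\subseteq[L]$, the procedure $\Fill(\mathcal I)$ makes one \emph{attempt} to unmask the set $A$ of masked positions in $\mathcal I$.
\begin{enumerate}
\item Draw a guess $r$ from the current posterior law of $\sC$.
\item Draw the schedule of Appendix~\ref{app:gauss} for the single tree $\cT_r$, with $b=\lceil\sqrt L\rceil$ and $\Delta=1/(2b)$. Restrict it to $A$.
\item Follow this schedule bin by bin. If, at the end of a bin, the posterior weight of $r$ is less than $1/8$ of its value in step 1, stop. In this case the attempt \emph{fails}.
\item If the attempt fails and $|\mathcal I|>1$, call $\Fill$ on the two halves of $\mathcal I$ in turn.
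\end{enumerate}
When $\Fill(\mathcal I)$ returns, it has unmasked exactly $A$.

The policy runs $\Fill([L])$ with a cap of $A_\star=O(\beta^3)$ attempts, where $A_\star$ is given by Lemma~\ref{lem:attempts} below.
If a further attempt is required, or if the context has probability zero, it unmasks all remaining positions in one final round.
It therefore has $O(\sqrt L\beta^{9/2})$ rounds on every history.

We analyze the policy by running it on $(\sC,Z,X)$ drawn from the model.
Within an attempt, we condition on everything that precedes it.
We write $p$, $q_c$ and $\pi$ for the resulting conditional laws, with the tokens outside $A$ replaced by constants.
Each $q_c$ is again an HMT on $\cT_c$, and $(r,U)$ is independent of $(\sC,Z,X)$.

On $\cG$, only a fixed range of $n_0=O(L)$ bins can be nonempty.
Number them $1,\dots,n_0$.
Let $X^t$ be the tokens in bin $t$, and define $X^{\le t}$ and $X^{<t}$ accordingly. Put
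\[
\Lambda_t:=\frac{q_r(X^{\le t})}{p(X^{\le t})},\qquad0\le t\le n_0 .
\]
This is the posterior weight of $r$ after $t$ bins divided by $\pi_r$, so it is a martingale given $(r,U)$.
The attempt fails at the first bin $\sigma$ with $\Lambda_\sigma<1/8$, if there is one.

\subsection{The number of attempts}

\begin{lemma}\label{lem:attempts}
For some $A_\star=O(\beta^3)$, the uncapped procedure makes at most $A_\star$ attempts with probability at least $1-1/L$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:attempts}.}
Consider one attempt.
Let $\pi'$ be the posterior law of $\sC$ given all of $X_A$.
It does not depend on $(r,U)$, and $\Lambda_{n_0}=\pi'_r/\pi_r$.
Given failure, Markov's inequality shows that $\Lambda_{n_0}<1/4$ with probability at least $1/2$. Hence
\[
\bP\{\text{failure}\}\le2\,\bE\sum_c\pi_c\ind\{\pi'_c<\pi_c/4\}
\le8\,\bE\sum_c\big(\sqrt{\pi'_c}-\sqrt{\pi_c}\big)^2
\le8\,\bE\,\KL(\pi'\|\pi)=8I(\sC;X_A).
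\]
Here $I(\sC;X_A)$ is the expected drop in the posterior entropy of $\sC$ between the start of this call and its return.

The posterior entropy is a supermartingale with values in $[0,\log R]$, and calls at the same recursion depth occupy disjoint periods of time.
Therefore, from the start of any call and conditionally on the past, the expected number of failures still to occur at its depth is at most $8\log R$.
Put $m_0=\lceil16\log R\rceil+1$.
Applying Markov's inequality $j$ times shows that a given depth has $jm_0$ or more failures with probability at most $2^{-j}$.

There are at most $D+1$ depths, and each failure creates at most two calls.
Take $j=\lceil\log_2(L(D+1))\rceil$ and $A_\star=1+2(D+1)jm_0$. \qed

\subsection{Advice and predictors}

For a successful attempt, the advice is $y=\emptyset$, and we set $\cN=\emptyset$.
For an attempt that fails at bin $\sigma$, define the heavy groups of $\cT_{\sC}$ as in Lemma~\ref{lem:heavy}, using the law $q_{\sC}$ and this bin.
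Let $\cN$ consist of the heavy groups all of whose ancestors are heavy.
The advice is
\[
y=(\sigma,\sC,\cN,Z_{\cN}).
\]
In every bin other than a failing one, the predictor uses the conditional marginals of the guess $q_r$.
In a failing bin, it predicts position $i\in v\in\partial\cN$ by $q_{\sC}(X_i\mid X_{W\cap v},Z_{\anc(v)})$, where $W$ is the union of the earlier bins.
Where these rules are undefined, it uses the uniform law.

\paragraph{Size of the advice.}
Given $(\sC,r,\xi)$, Lemma~\ref{lem:heavy} applies to each bin under the unconditioned Gaussian law.
Let $N_{t,j}$ count the heavy groups of depth $j$ for bin $t$.
By Jensen's inequality, and with a factor of two for conditioning on $\cG$,
\[
\bE|\cN|\le D\,\bE\max_{t,j}N_{t,j}\le2D\log\big(n_0DJ^{5D}\big)\lesssim\beta^3 .
\]
A tree has fewer than $2L$ groups.
Listing the entries of $y$ therefore gives a prefix code whose lengths, in nats, satisfy
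\begin{equation}\label{eq:len}
\sum_ye^{-\len(y)}\le1,\qquad\len(y)\lesssim\beta(1+|\cN|),\qquad\bE\,\len(y)\lesssim\beta^4 .
\end{equation}

\paragraph{Cost of an attempt.}
Let $\tau=\sigma-1$ if the attempt fails, and $\tau=n_0$ otherwise.
Let $\widetilde Q$ be the output law of the attempt's schedule under the marginals of $q_r$.
The contribution of the attempt to $\log(p(X)/Q_Y(X))$ is, by (H2),
\begin{equation}\label{eq:three}
\log\frac{p(X^{\le\tau})}{\widetilde Q(X^{\le\tau})}
+\log\frac{p(X^\sigma\mid X^{<\sigma})}{q_{\sC}(X^\sigma\mid X^{<\sigma},Z_{\cN})}
+\sum_{v\in\partial\cN}\ell_v,
\end{equation}
where the last two terms are present only on failure.
We bound the three terms in turn.

\emph{First term.}
Fix $(r,U)$ and put $\Gamma_t:=\log(q_r(X^{\le t})/\widetilde Q(X^{\le t}))$.
Since $\Lambda_\tau\ge1/8$, the first term is at most $\log8+\Gamma_\tau$.
We use a maximal inequality of the kind in \citet{barron}. For $x\ge0$,
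\[
\bP_p\{\Gamma_\tau>x\}\le8\,\bP_{q_r}\Big\{\max_t\Gamma_t>x\Big\}\le16\,\bP_{q_r}\{\Gamma_{n_0}>x-\log2\}.
\]
For the first inequality, decompose according to the first $t$ with $\Gamma_t>x$ and $\Lambda_t\ge1/8$, and use $p\le8q_r$ on these prefixes.
For the second, note that $e^{-\Gamma_t}$ is a supermartingale under $q_r$, and apply Markov's inequality from the first $t$ with $\Gamma_t>x$.

Under $q_r$, the mean of $\Gamma_{n_0}$ is the error $\err(q_r;S)$ of the realized schedule $S$.
Its negative part has mean at most $\bE e^{-\Gamma_{n_0}}\le1$.
Integrating over $x$ gives $\bE_p\Gamma_\tau\le16(\err(q_r;S)+1+\log2)$.
Proposition~\ref{prop:gauss}, with one tree and $b^2\ge L$, now shows that the first term has mean at most $O(\beta^2)$.

\emph{Second term.}
Fix $(r,U)$. For each possible advice value $y'=(t,c,\cN',z)$, define
\[
\varrho_{y'}:=\ind\{\sC=c,\ Z_{\cN'}=z\}\,\frac{p(X^t\mid X^{<t})}{q_c(X^t\mid X^{<t},Z_{\cN'}=z)},
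\]
and let $\varrho_\emptyset=1$.
Each of these variables has mean at most one.
The second term equals $\log\varrho_y$ at the realized advice $y$.
By \eqref{eq:len},
\[
\bE\big[\varrho_ye^{-\len(y)}\big]\le\sum_{y'}e^{-\len(y')}\,\bE\varrho_{y'}\le1 .
\]
Jensen's inequality gives $\bE\log\varrho_y\le\bE\,\len(y)\lesssim\beta^4$.

\emph{Third term.}
No group in $\partial\cN$ is heavy, so this term is at most $|\cN|+1$, which has mean $O(\beta^3)$.

\paragraph{Summing over attempts.}
The full advice $Y$ lists the advice of all attempts, padded with $\emptyset$ to $A_\star$ entries.
It has one more bit, which records whether the final round is needed.
If so, it also contains $\sC$ and all of $Z$.
This addition has length $\log R+L\log J$, and by Lemma~\ref{lem:attempts} it occurs with probability at most $1/L$.
Entropy is at most expected code length, so \eqref{eq:len} gives $H(Y\mid\omega)\lesssim A_\star\beta^4\lesssim\beta^7$.

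In the final round, the predictor uses the emission kernels $q_{\sC}(X_i\mid Z_i)$.
Their product is the exact law of the remaining tokens given $(\sC,Z)$ and the past.
This round therefore contributes at most zero to $\bE\log(p(X)/Q_Y(X))$.
Each of the at most $A_\star$ attempts contributes at most $O(\beta^4)$ in conditional expectation, by \eqref{eq:three}.
Hence $\bE\log(p(X)/Q_Y(X))\lesssim\beta^7$, which proves Proposition~\ref{prop:adaptive}. \qed

\end{document}
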